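# A Short Proof That Minimum k-Modal Partitioning of Permutations Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Stefano, Krause, Lübbecke, and Zimmermann showed that, for every fixed $k\ge 1$, it is $\mathcal{NP}$-hard to partition a permutation into the fewest $k$-modal, upper $k$-modal, or unimodec subsequences. We give a simpler proof of their theorem. Like theirs, it is a Turing reduction from minimum monotone partitioning, which is $\mathcal{NP}$-hard by a theorem of Wagner. We only attach long monotone runs to the input, and one pigeonhole argument serves for all three problems.

**Keywords:** $\mathcal{NP}$-hardness; permutation; monotone sequence; $k$-modal sequence; cocoloring

**MSC (2020):** 68Q17, 05A05, 05C15

## 1 Introduction

How many subsequences of a prescribed shape does it take to partition a permutation? For monotone subsequences, Wagner [4] proved that this number is $\mathcal{NP}$-hard to compute. Motivated by railroad shunting, Di Stefano, Krause, Lübbecke, and Zimmermann [3] deduced the same for $k$-modal subsequences, which may change direction $k$ times, and for two variants.

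Their reduction surrounds the input with $k+2$ components, each made of many monotone blocks. An induction shows how $k$-modal subsequences can cover a component. One then follows the subsequences through the components to see that they have no change of direction left for the input. Unimodec subsequences are handled by a second reduction.

**Our Contribution.** We prove the full theorem [3, Theorem 1] without analyzing where any subsequence changes direction. To test whether a permutation splits into $p$ monotone subsequences, we attach $kp$ long monotone runs to it. A partition of the result into $p$ subsequences that are $k$-modal can be cut into at most $(k+1)p$ monotone pieces. Each run uses up one piece, so at most $p$ are left for the input. As in [3], Wagner's theorem is the only outside result needed.

**Related Work.** Padding a graph with large cliques and independent sets is a standard device, and our runs are its counterpart for permutations. The closest precedents we know are the reductions of Demange, Ekim, and de Werra [1, 2] from cocoloring to split-coloring and threshold-coloring. As we recall them, they use such padding to balance cliques against independent sets, and our construction for $k=1$ follows this pattern.

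Three elementary ideas come from [3]: trying every possible number of decreasing parts, placing the extra points for the unimodec problem at the lower left, and cutting a $k$-modal sequence into $k+1$ monotone pieces. The last one is used there for approximation algorithms. Our observation is that, after padding, this crude cutting already proves hardness.

## 2 Preliminaries

All sequences consist of distinct numbers. Replacing each element by its rank turns a sequence into a permutation and preserves every property considered here. The *direction* of a monotone sequence is increasing or decreasing.

We follow the terminology of [3]. An *internal extremum* is an element, neither first nor last, that is larger than both its neighbors or smaller than both. A sequence with at most $k$ internal extrema is *$k$-modal*. It is *upper $k$-modal* if, in addition, it starts by increasing. *Unimodal* means 1-modal. A sequence is *unimodec* if it is the union of a decreasing subsequence and an upper unimodal subsequence that start at the same element. The problems $k$-MODAL, UPPER $k$-MODAL, and UNIMODEC ask for a partition of a permutation into the fewest subsequences of the named type.

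Let $z(S)$ be the least number of monotone subsequences that partition $S$. We reduce from the following problem.

**Theorem (Wagner [4])** *It is $\mathcal{NP}$-hard to decide, given a permutation $S$ of length $n$ and an integer $1\le p\le n$, whether $z(S)\le p$.*

**Attaching a Run.** To *attach a run* to a sequence $X$ is to write a monotone sequence of new elements at one end of $X$, entirely above or entirely below $X$, according to this table.

| | at the left end | at the right end |
|---|---|---|
| increasing run | above $X$ | below $X$ |
| decreasing run | below $X$ | above $X$ |

In all four cases, an element of $X$ and an element of the run form a pair whose direction is opposite to that of the run.

## 3 Complexity Results

**Theorem 1** *For every fixed $k\ge1$, the problems $k$-MODAL and UPPER $k$-MODAL are $\mathcal{NP}$-hard. So is UNIMODEC.*

**Proof.** We first show that a long run costs one monotone subsequence.

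**Claim.** If $Y$ arises from $X$ by attaching a run of more than $z(Y)$ elements, then $z(X)\le z(Y)-1$.

Indeed, in a minimum monotone partition of $Y$, some part contains two elements of the run. This part has the direction of the run, so it contains no element of $X$. The other parts, restricted to $X$, therefore partition $X$. This proves the claim.

*Construction.* Fix one of the three problems, and call subsequences of its type *feasible*. For UNIMODEC put $k=2$. Let $(S,p)$ be an instance of Wagner's problem. For each $m\in\{0,\dots,p\}$ we build $T_m$ from $S$ by attaching $kp$ runs one after another, each of length $N=(k+1)p+1$.

1. Attach $m$ increasing runs on the left and $p-m$ decreasing runs on the right.
2. In each of $k-1$ rounds, attach $p$ runs on the right: increasing in the first round, decreasing in the second, and so on. For UNIMODEC, the single round instead attaches $p$ decreasing runs on the left.

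These $p+1$ permutations have length $n+kpN$ and can be built in polynomial time. So it suffices to prove that

$$z(S)\le p \iff \text{some } T_m \text{ has a partition into at most } p \text{ feasible subsequences.}$$

($\Leftarrow$) Every feasible sequence splits into at most $k+1$ monotone subsequences. For a $k$-modal sequence, cut after each internal extremum. For a unimodec sequence, cut its upper unimodal subsequence in this way, and take the remaining elements as a third, decreasing piece. Hence $z(T_m)\le (k+1)p<N$.

Now remove the $kp$ runs in the reverse order of attachment. By the claim, each removal lowers $z$ by at least one, and in particular keeps it below $N$. Thus

$$z(S)\le (k+1)p-kp=p .$$

($\Rightarrow$) Since $z(S)\le p\le n$, we can partition $S$ into exactly $p$ nonempty monotone parts. Count singletons as increasing, let $m$ be the number of decreasing parts, and consider $T_m$. From Step 1, give each decreasing part its own increasing run and each increasing part its own decreasing run. All these runs lie above $S$, so each part becomes an upper unimodal sequence $U$. Next give each $U$ its own run from every round of Step 2. This partitions $T_m$ into $p$ subsequences, and we check that they are feasible.

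For $k$-MODAL and UPPER $k$-MODAL, each subsequence starts by increasing and consists of $k+1$ consecutive monotone pieces of alternating directions. The step from one piece to the next has the direction of one of the two. So the direction changes at most $k$ times, and the subsequence is upper $k$-modal, hence also $k$-modal.

For UNIMODEC, each subsequence is a decreasing run $D$ followed by $U$, and $D$ lies below $U$. The first element of $D$ followed by $U$ is therefore upper unimodal. Its union with $D$ is the whole subsequence, which is thus unimodec. □

**Example.** Let $S=[2,1,3]$, $p=2$, and $k=m=1$. Then $N=5$ and

$$T_1=[4,5,6,7,8,\ \mathbf{2},\mathbf{1},\mathbf{3},\ 13,12,11,10,9].$$

The monotone parts $[2,1]$ and $[3]$ extend to the upper unimodal subsequences $[4,5,6,7,8,\mathbf 2,\mathbf 1]$ and $[\mathbf 3,13,12,11,10,9]$.

**Corollary 2** *Fix $k\ge1$. Let $\mathcal F$ be a family of sequences that contains all upper $k$-modal sequences and satisfies $z(\sigma)\le k+1$ for all $\sigma\in\mathcal F$. Then it is $\mathcal{NP}$-hard to partition a permutation into the fewest subsequences from $\mathcal F$.*

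**Proof.** Use the construction for UPPER $k$-MODAL, calling the members of $\mathcal F$ feasible. The implication ($\Rightarrow$) needs only the first assumption on $\mathcal F$, and ($\Leftarrow$) needs only the second. □

## 4 Conclusions

The hardness of all three problems follows from that of monotone partitioning by counting monotone pieces. The shape of the feasible subsequences matters only when we assemble a solution. Like the reduction in [3], ours asks about $p+1$ instances and distinguishes only between $p$ and $p+1$ subsequences. It therefore does not answer the question, raised in [3], of whether $k$-MODAL has a polynomial time approximation scheme.
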